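# Learning Across the World Takes an Unbounded Number of Crossings

Claude

*Autonomous unpublished manuscript*

## Abstract

When training data is scattered over the Earth, a learner must wait for a signal to cross the planet once. We ask whether a bounded number of crossings is enough to match the accuracy of pooled data, and prove that **it is not**. Suppose that $J$ evenly spread sites hold i.i.d. samples of a convex Lipschitz loss. In high dimension, every randomized gradient-based method needs $\Omega((\log J)^{1/4})$ crossings, even with unlimited bandwidth, instantaneous computation and reuse of samples. In the other direction, $O((\log J)^{1/2})$ crossings suffice for every placement of data on the sphere, and $O(1)$ suffice in every geometry of dimension below two. The lower bound rests on a new theorem about polynomials whose monomials lie along short plane curves. The same theorem shows that quantum search of a two-dimensional grid with $N$ vertices takes $\Omega(\sqrt N(\log N)^{1/4})$ steps, so Grover's running time cannot be attained in the plane.

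## 1. Introduction

Data held by hospitals, phones and regional data centers often has to stay where it is. The links between these sites can be widened, but their delay is limited by the speed of light. The paper *Distributed Training Across the World* (Anonymous) starts from this observation. It proposes Delayed Synchronous SGD (DS-SGD), in which workers keep computing while their gradients are in flight, and it asks whether high latency can be tolerated without losing accuracy.

We study how far any such method can go. Let $\Delta$ be the time a signal needs to cross the network. If the samples could be shipped, all $N$ of them would reach one site in time $\Delta$, and that site would attain the optimal excess risk $\Theta(1/\sqrt N)$. Latency is completely hidden if training in place reaches this risk in time $O(\Delta)$.

There is good reason to hope for this. Most sites have close neighbors, so a method can iterate quickly nearby and consult distant sites rarely. A route of length $\Delta$ can pass through about $\sqrt J$ of $J$ evenly spread sites, and acceleration typically yields just such a square root. We show that the hope fails by a slowly growing factor, for a reason specific to surfaces.

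Our contributions are the following.

- We prove that pooled accuracy on an evenly populated sphere requires time $\Omega(\Delta(\log J)^{1/4})$. The bound allows arbitrary randomized query rules and makes no linear-span assumption.
- We give an algorithm that needs time $O(\Delta\sqrt{\log J})$ for any placement on the sphere, and time $O(\Delta)$ in any dimension below two. Two is therefore the smallest dimension in which latency cannot be hidden.
- We prove that a polynomial whose monomials lie on plane curves of length $T$ behaves, after symmetrization, like one of degree $O(T/(\log T)^{1/4})$. This also gives a lower bound for quantum spatial search.

The exponents $1/4$ and $1/2$ do not match, and we do not determine the true exponent.

## 2. Background and Related Work

The time of a distributed method is spent on computation, transmission and latency. We make the first two free, which only strengthens a lower bound.

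**Delayed synchronization.** The analysis of DS-SGD treats smooth non-convex losses and a single delay. It preserves the rate of SGD when the run lasts at least about $N^{3/4}$ delays, where $N$ counts all stochastic gradients. It gives no lower bound.

**Optimization over networks.** Arjevani & Shamir (2015) and Scaman et al. (2018) show that non-smooth problems need order $1/\varepsilon$ crossings to reach accuracy $\varepsilon$. Kluger et al. (2026) obtain nearly tight bounds for smooth stochastic problems in terms of the spectral gap. These lower bounds put different functions at different sites, so they do not apply to i.i.d. data.

**Identically distributed data.** Woodworth et al. (2018) describe a parallel algorithm by the dependency graph of its oracle calls, and our model is of this kind. Woodworth et al. (2021) treat intermittent communication, and Tyurin & Richtárik (2024) treat arbitrary pairwise communication times. Both results are tight up to logarithms, for oracles that return one noisy gradient per sample. Lee et al. (2017) bound the number of rounds for randomly partitioned data. Richards & Rebeschini (2019) show that statistical similarity speeds up decentralized regression. None of these results separates the optimal time from $\Delta$ in our setting.

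**Graph regularization.** Wang et al. (2018) couple local models by a Laplacian penalty, analyze the minimizer by stability (Bousquet & Elisseeff, 2002), and compute it by accelerated proximal steps. Our upper bound combines their scheme with the localization technique of Feldman et al. (2020).

**Tools for lower bounds.** Reductions from matrix-vector algorithms to polynomials go back to Nemirovsky (1992). For randomized algorithms, see Simchowitz et al. (2018) and Chewi et al. (2023), whose conditioning arguments we adapt. Symmetrization followed by Markov's inequality is the method of Nisan & Szegedy (1994) and Beals et al. (2001). That a curve of finite length is nearly straight at most scales underlies the work of Jones (1990) and the matching theorem of Leighton & Shor (1989); see also Talagrand (2014). Our new step applies this fact to a polynomial whose monomials are straight at different scales and may cancel one another.

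These works leave open whether pooled accuracy can be reached on the Earth in a bounded number of crossings. We answer in the negative.

## 3. Methodology

There are $J$ sites, and a message from $u$ to $u'$ takes time $d(u,u')$, where $d$ is a metric. Samples $z_1,\dots,z_N$ are i.i.d., and sample $i$ is stored at a known site $s_i$. By a deadline $T$, a designated site $o$ must output a point $\hat w$ in the unit ball of $\mathbb R^p$. Its *risk* is

$$\mathbb E F(\hat w)-\min_{\|w\|\le1}F(w),\qquad F(w)=\mathbb E_z f(w;z).$$

A *protocol* has a finite list of calls, ordered by time. Call $e$ is made to a sample $i_e$ at time $t_e\ge0$. It returns the value and a subgradient of $f(\cdot\,;z_{i_e})$ at a query point. A call $e'$ *precedes* $e$ if it is earlier in the list and

$$t_{e'}+d(s_{i_{e'}},s_{i_e})\le t_e.$$

Each query is an arbitrary measurable function of a shared random seed and the answers to preceding calls. The output is formed in the same way at site $o$ and time $T$.

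The list may be arbitrarily long, and many successive calls may occur at one instant. It may not depend on $p$, although the query rules may. This restriction prevents a site from reading out its entire loss function and mailing it. Adaptive scheduling with a finite clock and a bounded number of calls is covered by listing every call that might be made. The model includes DS-SGD, local SGD, gossip methods and variance reduction.

**The algorithm.** Our upper bound ties the local models together along an auxiliary graph. A *scaffold with tick $\tau$* is a connected graph with conductances $\omega_{ab}>0$ whose vertices include the sites. We require that $d(u,u')$ be at most $\tau$ times the number of hops between sites $u$ and $u'$. Put

$$\omega_a=\sum_b\omega_{ab},\qquad \mathrm{Vol}=\sum_a\omega_a,\qquad \pi_a=\omega_a/\mathrm{Vol}.$$

Let $H\ge1$ be $\mathrm{Vol}$ times the largest effective resistance between two vertices. This is the largest commute time of the random walk on the scaffold.

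**Algorithm 1** One phase of delayed elastic averaging

> **Input:** a center $\bar w$, parameters $\mu>0$ and $\Gamma\ge1$, and a set $I$ of $M$ unused samples.
>
> Set $y_a=w_a^0=\bar w$ at every vertex, and set $\theta_1=1$.
>
> **for** $t=1,\dots,\lceil\sqrt{24\Gamma H}\rceil$, at every vertex $a$:
>
> 1. $u_a=y_a-\dfrac{y_a-\bar w}{3H}-\dfrac13\sum_b\dfrac{\omega_{ab}}{\omega_a}(y_a-y_b)$.
> 2. $w_a^t=\arg\min_w\ \dfrac1M\sum_{i\in I:\,s_i=a}f(w;z_i)+\dfrac{3\mu H\pi_a}{2}\|w-u_a\|^2$.
> 3. $y_a=w_a^t+\dfrac{\theta_t-1}{\theta_{t+1}}(w_a^t-w_a^{t-1})$, where $\theta_{t+1}=\frac12\big(1+\sqrt{1+4\theta_t^2}\big)$.
>
> **Return** $\bar w^+=\frac1M\sum_{i\in I}w_{s_i}^t$, using the last iterates.

Auxiliary vertices need no hardware. Step $t$ at one site depends on step $t'$ at another only if the two sites are at most $t-t'$ hops apart. If step $t$ is performed at time $t\tau$, everything it needs has already arrived, and the site can simulate the auxiliary vertices itself.

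### 3.1. Theoretical Analysis

**Assumption 1** (Convex Lipschitz losses)**.** *Each $f(\cdot\,;z)$ is convex and $1$-Lipschitz on $\mathbb R^p$.*

**Assumption 2** (Planar spread)**.** *There is a map $\xi$ from the sites to $\mathbb R^2$ with $\xi(o)=0$ and $\|\xi(u)-\xi(u')\|\le d(u,u')$. Each cell of the unit square lattice contains the position $\xi(s_i)$ of at most $n$ samples, where $n\ge1$.*

Under Assumption 2, only $O(nT^2)$ samples are within reach of $o$ by time $T$. On an evenly populated plane, pooling them would give risk of order $1/(T\sqrt n)$. Our main theorem says that no protocol achieves this.

**Theorem 3.1.** *There are absolute constants $c,T_0>0$ such that the following holds under Assumption 2. For every protocol with deadline $T\ge T_0$ and every sufficiently large $p$, there is a distribution satisfying Assumption 1 on which the risk is at least*

$$c\,\frac{(\log T)^{1/4}}{T\sqrt n}.$$

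The constants do not depend on the number of sites or calls. The required dimension does. The proof is in Appendix A.2.

**Theorem 3.2.** *Under Assumption 1, for every placement of the samples and every $p$, successive phases of Algorithm 1 attain risk $O(1/\sqrt N)$ within the following times.*

*(a) Time $O(\Delta\sqrt{\log 2J})$, if the sites have coordinates in a square of side $\Delta$ and $d$ is at most the $\ell_1$ distance between coordinates.*

*(b) Time $O(\Delta)$, if the sites have diameter $\Delta$ and dimension $D<2$. This means that, for all $0<r\le R$, every set of sites of diameter at most $R$ splits into at most $C_0(R/r)^D$ sets of diameter at most $r$. In this case the constants depend on $C_0$ and $D$.*

The proof is in Appendix A.3.

**Comparison with chain constructions.** A standard hard function reveals one new direction per round, and its analysis counts rounds. Our instance instead has hidden features of every frequency. The learner must tell features that never occur from features that occur rarely. Amplifying the rare features also amplifies the sampling noise of the common ones. To control that noise, the computation must use routes that bend at every scale, and such routes are long.

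**Comparison with DS-SGD.** Like DS-SGD, Algorithm 1 keeps computing while distant information is in flight. It uses that information with a delay that depends on distance. Theorem 3.1 shows that no choice of delays and gradient corrections removes the cost of latency altogether.

### 3.2. Polynomials along short routes

Under Assumption 2, call $S\subseteq[N]$ *short* if the positions of its samples lie on a curve of length at most $T$ that starts at the origin. Subsets of short sets are short. Let $\mathcal P_T$ be the span of the monomials $\prod_{i\in S}x_i$ with $S$ short.

For $q\in[0,1]$, let $\mathbb E_q$ denote expectation over independent bits $x_i$ of mean $q/n$. Define

$$\phi_P(q)=\mathbb E_qP,\qquad \|P\|^2=\int_0^1\mathbb E_q[P^2]\,dq.$$

**Theorem 3.3.** *There are absolute constants $C_1,T_0$ with the following property. Let $T\ge T_0$ and $K=\lceil C_1T/(\log T)^{1/4}\rceil$. For every $P\in\mathcal P_T$ there is a univariate polynomial $\psi$ of degree less than $K$ such that, on $[0,1]$,*

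$$|\phi_P-\psi|\le\|P\|/T\qquad\text{and}\qquad|\phi_P'-\psi'|\le\|P\|/T.$$

Even for $n=1$, the degree of $P$ can be of order $T$. The theorem says that only a vanishing fraction of this degree is usable. The proof is in Appendix A.1.

## 4. Applications

### 4.1. Training on the Earth

**Corollary 4.1.** *Let latency be geodesic distance on a sphere whose antipodal points are at distance $\Delta$.*

*(a) For any $J$ sites and any placement of $N$ samples, risk $O(1/\sqrt N)$ is attainable in time $O(\Delta\sqrt{\log2J})$.*

*(b) Fix $a,A>0$. Suppose that the sites are pairwise at least $a\Delta/\sqrt J$ apart and hold $N/J$ samples each. For large $J$, a protocol that guarantees risk at most $A/\sqrt N$ in every dimension needs time $\Omega_{a,A}(\Delta(\log J)^{1/4})$.*

*Proof.* For (a), apply Theorem 3.2(a) to longitude and latitude, scaled by the radius of the sphere.

For (b), measure time in units of $\Delta/\sqrt J$. Reflect the hemisphere opposite to $o$ onto the hemisphere centered at $o$. Then apply the azimuthal equidistant projection, scaled by $2/\pi$. The resulting map is $1$-Lipschitz, and it is bi-Lipschitz on each hemisphere. Hence Assumption 2 holds with $n=O_a(N/J)$.

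Fix $\kappa>0$ and take the deadline $T=\kappa\sqrt J(\log J)^{1/4}$. For large $J$, Theorem 3.1 gives risk $\Omega_a(1/(\kappa\sqrt N))$. This exceeds $A/\sqrt N$ when $\kappa$ is small enough. ∎

### 4.2. Quantum search of a grid

In the model of Aaronson & Ambainis (2005), a quantum robot with arbitrary workspace moves on a graph whose vertices hold bits. In each step it queries the bit at its position. It then applies an input-independent unitary that has zero amplitude between distinct non-adjacent vertices.

They showed that $O(\sqrt N)$ steps suffice to search grids of dimension at least three. On the two-dimensional grid, a unique marked vertex can be found in $O(\sqrt N\log N)$ steps (Ambainis et al., 2005), and even in $O(\sqrt{N\log N})$ steps (Tulsi, 2008). To our knowledge, it has been open whether $O(\sqrt N)$ is possible.

**Corollary 4.2.** *On the $\sqrt N\times\sqrt N$ grid, distinguishing no marked vertex from exactly one, with error at most $1/3$, requires $\Omega(\sqrt N(\log N)^{1/4})$ steps.*

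*Proof.* After $t$ steps, each amplitude is a sum over walks ending at a given vertex. Each term depends only on the bits along its walk. The acceptance probability $P$ is therefore a sum of terms that each depend only on the bits along two walks with a common endpoint. After multilinearization, $P\in\mathcal P_T$ with $n=1$ and $T=2t+2\sqrt N$.

We have $0\le P\le1$ on all Boolean inputs, and

$$\phi_P'(0)=\sum_i\big(P(e_i)-P(0)\big)\ge N/3.$$

The polynomial $\psi$ of Theorem 3.3 is bounded by $2$ on $[0,1]$, so Markov's inequality gives $|\psi'(0)|\le4K^2$. Thus $N/3\le4K^2+1$, which proves the claim. ∎

## 5. Conclusion

For convex learning from i.i.d. data in high dimension, the number of crossings needed on an evenly populated Earth lies between the orders $(\log J)^{1/4}$ and $(\log J)^{1/2}$. Pipelining can therefore hide almost all of the latency, but not all of it. Below dimension two, it can hide all but a constant factor.

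The exact exponent remains open. Our lower bound concerns access to samples through values and subgradients, and it gives no useful estimate of the dimension required. Extending it to arbitrary local access with bounded messages is also open.

## References

Aaronson, S. and Ambainis, A. Quantum search of spatial regions. *Theory of Computing*, 2005.

Ambainis, A., Kempe, J., and Rivosh, A. Coins make quantum walks faster. In *SODA*, 2005.

Anonymous. Distributed training across the world. Manuscript submitted to ICML.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. In *NIPS*, 2015.

Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. Quantum lower bounds by polynomials. *Journal of the ACM*, 2001.

Beck, A. and Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

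Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.

Chandra, A. K., Raghavan, P., Ruzzo, W. L., Smolensky, R., and Tiwari, P. The electrical resistance of a graph captures its commute and cover times. In *STOC*, 1989.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. In *FOCS*, 2023.

Feldman, V., Koren, T., and Talwar, K. Private stochastic convex optimization: Optimal rates in linear time. In *STOC*, 2020.

Jones, P. W. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 1990.

Kluger, N., Attia, A., and Koren, T. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

Lee, J. D., Lin, Q., Ma, T., and Yang, T. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.

Leighton, T. and Shor, P. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.

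Nemirovsky, A. S. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

Richards, D. and Rebeschini, P. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. arXiv:1905.03135, 2019.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*, 2018.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

Tulsi, A. Faster quantum-walk algorithm for the two-dimensional spatial search. *Physical Review A*, 2008.

Tyurin, A. and Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. In *NeurIPS*, 2024.

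Wang, W., Wang, J., Kolar, M., and Srebro, N. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.

Woodworth, B., Wang, J., Smith, A., McMahan, B., and Srebro, N. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In *COLT*, 2021.

## A. Supplementary material

The letter $C$ denotes absolute constants that may change from line to line. In A.1 and A.2, $T$ exceeds a sufficiently large absolute constant.

### A.1. Proof of Theorem 3.3

Let $\mathcal J$ be the set of powers of two in $[T^{1/4},T^{1/2}]$, and put

$$\beta=\sqrt{2/|\mathcal J|}=\Theta\big((\log T)^{-1/2}\big).$$

We first show that every curve, at one of these scales, lies in a thin tube taken from a small family.

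**Lemma A.1.** *There are an absolute constant $C_2$ and families $\mathcal B_j$ of $j$-element subsets of $[N]$, for $j\in\mathcal J$, such that*

$$|\mathcal B_j|\le\big(C_2\,\beta\,nT^2/j^2\big)^j,$$

*and for every short $S$ there is $j\in\mathcal J$ for which all $j$-element subsets of $S$ belong to $\mathcal B_j$.*

*Proof.* Let $\gamma:[0,T]\to\mathbb R^2$ be $1$-Lipschitz with $\gamma(0)=0$.

*Choosing a scale.* A dyadic interval of level $t\ge0$ has length $T2^{-t}$. For such an interval $I=[l,r]$, set

$$b_I=\gamma\Big(\frac{l+r}2\Big)-\frac{\gamma(l)+\gamma(r)}2,\qquad e_t=\frac{2^t}{T^2}\sum_{I\text{ of level }t}\|b_I\|^2.$$

The curve equals its chord plus the sum over $I$ of $b_I$ times the tent function of height one on $I$. The derivatives of the tents are orthogonal, with squared norms $4/|I|$. Bessel's inequality and $\int\|\gamma'\|^2\le T$ give $\sum_te_t\le1/4$. Consequently

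$$\sum_s\sum_te_t\,2^{-|t-s|/2}\le2.$$

So there is $j=2^s\in\mathcal J$ with

$$e_t\le\beta^2\,2^{|t-s|/2}\qquad\text{for all }t\ge0.\tag{1}$$

Fix $j$ and consider all curves satisfying (1). Put $\lambda=T/j$ and $\rho=\beta\lambda$, so that $1\le\rho\le\lambda$. Let $\gamma_s$ be the polygon that interpolates $\gamma$ at the multiples of $\lambda$.

*The curve stays near its polygon.* For $I$ of level $s$, let $D_I=\sup_I\|\gamma-\gamma_s\|$, which is at most $\lambda$. Tents of one level have disjoint interiors, so Minkowski's inequality and (1) give

$$\Big(\sum_ID_I^2\Big)^{1/2}\le\sum_{t\ge s}T2^{-t/2}\sqrt{e_t}\le\frac{7\beta T}{\sqrt j}.$$

By Cauchy–Schwarz, $\sum_ID_I\le7j\rho$.

*There are few rounded polygons.* Round each vertex of $\gamma_s$ to a nearest point of $\rho\mathbb Z^2$, and write the rounded vertices as $\rho\tilde\gamma(\cdot)$. They are determined by $\tilde\gamma(T)$ and the integer vectors

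$$\tilde b_I=2\tilde\gamma\Big(\frac{l+r}2\Big)-\tilde\gamma(l)-\tilde\gamma(r)$$

at levels $t<s$. There are at most $CT^2\le C^j$ choices of $\tilde\gamma(T)$. At level $t$, Cauchy–Schwarz and (1) give

$$\sum_I\|\tilde b_I\|_1\le C\big(2^t+T\sqrt{e_t}/\rho\big)\le C\,2^t\,2^{5(s-t)/4}.$$

For $B\ge1$, at most $(CB)^m$ vectors in $\mathbb Z^m$ have $\ell_1$ norm at most $mB$. Level $t$ therefore has at most $\exp(C2^t(1+s-t))$ possibilities. The product over $t<s$ is at most $C^j$.

*Tubes.* Around the rounded segment of $I$, take the neighborhood of radius $\rho_I=\rho(1+\lceil D_I/\rho\rceil)$. The union of these $j$ neighborhoods contains $\gamma$; call it a tube. The positive integers $\rho_I/\rho$ sum to at most $9j$, so there are at most $C^j$ tubes in total.

Each rounded segment has length at most $3\lambda$, and $1\le\rho_I\le3\lambda$. Its neighborhood therefore meets at most $C\lambda\rho_I$ unit cells. Hence a tube contains at most $Cn\lambda j\rho=C\beta nT^2/j$ samples.

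Let $\mathcal B_j$ consist of all $j$-element sets of samples that lie in one of these tubes. The inequality $\binom mj\le(em/j)^j$ completes the proof. ∎

*Proof of Theorem 3.3.* Let $L_k$ be the Legendre polynomials, orthonormal on $[0,1]$, and write $\phi_P=\sum_ka_kL_k$. Choose $C_1$ so that $K\ge4T\sqrt{C_2\beta}$. Fix $k\ge K$, and let $j_*=\max\mathcal J$. Then $j_*\le\sqrt T\le k/2$. We will express $a_k$ as the total mass of a signed measure on sequences of samples.

*Step 1: functionals compatible with differentiation.* Put $\chi(q)=q(1-q)$. Differentiating Legendre's equation $j$ times gives

$$\big(\chi^{j+1}L_k^{(j+1)}\big)'=-(k-j)(k+j+1)\,\chi^jL_k^{(j)}.$$

For a polynomial $g$ and $0\le j\le j_*$, define

$$\Lambda_j(g)=\frac{(k-j)!}{(k+j)!}\int_0^1g\,L_k^{(j)}\chi^j\,dq.$$Integration by parts gives $\Lambda_{j+1}(g')=\Lambda_j(g)$, since $\chi$ vanishes at both endpoints. In particular $\Lambda_j(L_k^{(j)})=1$, which means that $\int(L_k^{(j)})^2\chi^j=(k+j)!/(k-j)!$. By Cauchy–Schwarz,

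$$\Lambda_j(g)^2\le\frac{(k-j)!}{(k+j)!}\int_0^1g^2\chi^j\le\Big(\frac2k\Big)^{2j}\int_0^1g^2\chi^j.\tag{2}$$

*Step 2: a signed measure.* For a sequence $U=(i_1,\dots,i_j)$ of distinct indices, define

$$\phi_U(q)=n^{-j}\,(\partial_{i_1}\cdots\partial_{i_j}P)(q/n,\dots,q/n),\qquad m(U)=\Lambda_j(\phi_U).$$

These quantities depend only on the underlying set of $U$, and they vanish unless that set is short. Since $P$ is multilinear, $\phi_\emptyset=\phi_P$ and $\phi_U'=\sum_{i\notin U}\phi_{(U,i)}$. Therefore

$$m(\emptyset)=a_k,\qquad m(U)=\sum_{i\notin U}m(U,i)\quad\text{for }|U|<j_*.\tag{3}$$

Expand $P$ in the orthogonal functions $\prod_{i\in S}(x_i-q/n)$. This gives

$$\mathbb E_qP^2=\sum_S\big(nq(1-q/n)\big)^{|S|}\phi_S(q)^2\ge\sum_S\big(n\chi(q)\big)^{|S|}\phi_S(q)^2.$$

Integrating and using (2), we obtain the following bound on a sum over unordered sets:

$$\sum_{|S|=j}m(S)^2\le\Big(\frac4{nk^2}\Big)^j\|P\|^2.\tag{4}$$

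*Step 3: stopping at the first thin scale.* Say that a sequence of length $j\in\mathcal J$ *stops* if its underlying set lies in $\mathcal B_j$, and no shorter prefix of a length $j'\in\mathcal J$ has its underlying set in $\mathcal B_{j'}$.

By Lemma A.1, every short sequence of length $j_*$ has exactly one prefix that stops. Sequences that are not short have mass zero. By (3), the total mass of the length-$j_*$ extensions of any $U$ is $m(U)$. We therefore have the exact identity

$$a_k=\sum_{|U|=j_*}m(U)=\sum_{j\in\mathcal J}\ \sum_{\substack{|U|=j\\U\text{ stops}}}m(U).$$

No positivity of $m$ is needed here. Each set in $\mathcal B_j$ has $j!\le j^j$ orderings. Cauchy–Schwarz, (4) and Lemma A.1 now yield

$$|a_k|\le\|P\|\sum_{j\in\mathcal J}j!\,|\mathcal B_j|^{1/2}\Big(\frac2{k\sqrt n}\Big)^j\le\|P\|\sum_{j\in\mathcal J}\Big(\frac{2T\sqrt{C_2\beta}}k\Big)^j\le2\|P\|\Big(\frac K{2k}\Big)^{T^{1/4}}.$$

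*Step 4: truncation.* Let $\psi=\sum_{k<K}a_kL_k$. On $[0,1]$ we have $|L_k|\le\sqrt{2k+1}$ and $|L_k'|\le k(k+1)\sqrt{2k+1}$. Both errors in the theorem are thus at most

$$C\sum_{k\ge K}k^3|a_k|\le CK^4\,2^{-T^{1/4}}\|P\|\le\|P\|/T.\qquad∎$$

### A.2. Proof of Theorem 3.1

Take $K$ from Theorem 3.3, and set

$$\alpha=\frac1{K\sqrt n},\qquad\delta=\frac\alpha{180}.$$

We show that the risk is at least $\alpha/100$. All limits below are in probability as $p\to\infty$, with the network and the list of calls fixed.

**Feature frequencies.** Interpolate at the $K+1$ extreme points of the degree-$K$ Chebyshev polynomial of the interval $[K^{-2},1]$. This gives a signed measure $\sigma$ on those points such that $\psi(0)=\int\psi\,d\sigma$ whenever $\deg\psi\le K$.

The Lagrange weights alternate in sign. The total variation of $\sigma$ is therefore the absolute value of that Chebyshev polynomial at $0$:

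$$\|\sigma\|=\frac12\Big[\Big(\frac{K+1}{K-1}\Big)^K+\Big(\frac{K-1}{K+1}\Big)^K\Big]\le5.$$

Let $\nu$ be the equal mixture of the point mass $\delta_0$ at zero, the measure $|\sigma|/\|\sigma\|$, and the uniform law on $[0,1]$. Let $g_0$ be the density of $\delta_0-\sigma$ with respect to $\nu$. Then $g_0(0)=3$ and $|g_0|\le15$, and $g_0$ vanishes on $(0,K^{-2})$.

**Lemma A.2.** *Draw $q\sim\nu$, and then independent bits $x_1,\dots,x_N$ of mean $q/n$. There is a bounded function $g(q,x)$ such that $\mathbb E(g-g_0)^2\le(11/T)^2$ and $\mathbb E[g\mid(x_i)_{i\in S}]=0$ for every short $S$.*

*Proof.* For $P\in\mathcal P_T$, Theorem 3.3 gives

$$|\mathbb E[g_0P]|=\Big|\phi_P(0)-\int\phi_P\,d\sigma\Big|\le\frac{6\|P\|}T\le\frac{6\sqrt3}T\,(\mathbb EP^2)^{1/2}.$$

Hence the orthogonal projection $P_0$ of $g_0$ onto $\mathcal P_T$ has $L^2$ norm at most $11/T$. Put $g=g_0-P_0$. For short $S$, every function of $(x_i)_{i\in S}$ lies in $\mathcal P_T$, so it is orthogonal to $g$. ∎

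**The instance.** Draw a Haar orthogonal $p\times p$ matrix $O$ and independent frequencies $q_1,\dots,q_p\sim\nu$. Put $v=O\mathbf1/\sqrt p$. Given these parameters, a sample is generated from two independent matrices:

- a diagonal matrix $X$ whose entries are independent bits of means $q_k/n$;
- a Gaussian orthogonal ensemble (GOE) matrix $G$ with off-diagonal variance $1/p$, replaced by zero if $\|G\|>3$.

Its loss is

$$f(w;z)=\frac12\Big(\|Aw\|-\frac\alpha6\langle v,w\rangle\Big),\qquad A=O(X+\delta G)O^\top.$$

This loss satisfies Assumption 1, and the samples are i.i.d. given $O$ and $(q_k)$. The small Gaussian term will prevent a protocol from exploiting exact cancellations between answers.

Write $X_i,G_i,A_i$ for the matrices of training sample $i$. With probability tending to one, none of the $G_i$ is replaced by zero. We may therefore analyze the protocol with untruncated GOE matrices.

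Let $x^{(k)}=((X_i)_{kk})_{i\le N}$. The pairs $(q_k,x^{(k)})$ are i.i.d. with the law in Lemma A.2. Define

$$h=\frac1{\sqrt p}\,O\big(g(q_k,x^{(k)})\big)_{k\le p},\qquad h_0=\frac1{\sqrt p}\,O\big(g_0(q_k)\big)_{k\le p}.$$

**Lemma A.3.** *The output of every protocol satisfies $\langle\hat w,h\rangle\to0$.*

*Proof.* Reveal $v$ to all sites. The value and a subgradient at $w$ can be computed from $v$, $A_iw$ and $A_i^2w$. We may thus replace each call by two matrix-vector calls at the same sample and time.

We may also assume that the queries to each single $A_i$ are orthonormal. Earlier calls to that sample precede the current one, so their span can be subtracted from the query. If nothing remains, any new orthogonal unit vector can be queried instead. Let $Q$ be the total number of calls, and regard the output as one more event, at site $o$ and time $T$.

A product $W=A_{i_m}\cdots A_{i_1}$, possibly empty, is *feasible from* an event $e$ if the route from the site of $e$ through $s_{i_1},\dots,s_{i_m}$ to $o$ has length at most $T-t_e$. A random vector $y$, with norm bounded in probability, is *blind at $e$* if

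$$\langle Wy,h\rangle\to0\quad\text{for every fixed product }W\text{ feasible from }e.$$

Blindness is preserved by linear combinations with a bounded number of terms and coefficients bounded in probability. We use four further facts.

*(i) Blindness propagates.* If $y$ is blind at a call $e'$, then $A_{i_{e'}}y$ is blind at every event $e$ that $e'$ precedes. Indeed, if $W$ is feasible from $e$, the triangle inequality shows that $WA_{i_{e'}}$ is feasible from $e'$.

*(ii) The vector $v$ is blind everywhere.* The set $S$ of indices in a feasible product $W$ is short, by Assumption 2. The vector $O^\top Wv$ is a function of $(X_i,G_i)_{i\in S}$. Given these matrices, the coordinates of $O^\top h$ are independent, and they have mean zero by Lemma A.2. The conditional second moment of $\langle Wv,h\rangle$ is therefore at most $\|Wv\|^2\|g\|_\infty^2/p$, which tends to zero.

For the next two facts, take any sublist of calls that contains all predecessors of its members. Its *view* consists of the seed, $v$, and its answers. Let $E$ be the span of $v$, its queries and its answers.

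*(iii) A vector $y\perp E$ that has norm at most one and is determined by the view is blind everywhere.*

Given the view, the law of $(h,A_1,\dots,A_N)$ is invariant under the orthogonal maps that fix $E$ pointwise. To see this, start from the orthogonal invariance of $(v,h,A_1,\dots,A_N)$ and reveal the view one vector at a time. At each stage, restrict to the maps that also fix the next query. The next answer is equivariant under those maps, so conditioning on it preserves invariance under its stabilizer.

It follows that the component of $W^\top h$ orthogonal to $E$ has a uniformly random direction in a space of dimension at least $p-2Q-1$. Its norm is bounded in probability. Hence $\langle y,W^\top h\rangle\to0$.

*(iv) Suppose that the sublist is extended by one call, still containing all predecessors, and that this call queries $A_i$ at $y$. With probability tending to one, $A_iy$ is at distance at least $\delta/2$ from $E+\mathbb Ry$.*

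Condition on the view, on $O$, and on $X_1,\dots,X_N$. The calls so far are adaptive linear measurements of independent Gaussian matrices. So the compression of $OG_iO^\top$ to the orthogonal complement of the earlier queries to sample $i$ is still GOE. The unit vector $y$ lies in that complement, and so does the subspace $(E+\mathbb Ry)^\perp$.

The projection of $A_iy$ onto this subspace is therefore Gaussian with covariance $\delta^2I/p$ and some fixed mean. The subspace has dimension at least $p-2Q-2$, and shifting a centered Gaussian cannot increase the probability of a centered ball. This proves (iv).

We now prove the following by induction along the list: every vector of norm at most one that is determined by the view of the predecessors of $e$ is blind at $e$.

List those predecessors in order. Every initial segment of this sublist contains the predecessors of its members. Apply Gram–Schmidt to $v$, the first query, the first answer, the second query, and so on. Each resulting basis vector is blind at $e$:

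- The vector $v$ is blind by (ii).
- A query contributes either zero or a new unit vector. Both are covered by (iii).
- An answer is blind at $e$ by the induction hypothesis and (i). By (iv), the basis vector it contributes is a combination of that answer and earlier basis vectors, with coefficients bounded in probability.

Any vector under consideration is a bounded combination of these basis vectors, plus an orthogonal remainder covered by (iii). This completes the induction. At the output event the empty product is feasible, which proves the lemma. ∎

*Proof of Theorem 3.1.* The statements below hold with probability tending to one. By Lemmas A.2 and A.3 and the law of large numbers,

$$|\langle\hat w,h_0\rangle|\le12/T.\tag{5}$$

Let $u=O^\top\hat w$. Call coordinate $k$ *large* if $|u_k|>p^{-1/4}$. There are at most $\sqrt p$ large coordinates. Together they contribute at most $15p^{-1/4}$ in absolute value to each of $\langle\hat w,h_0\rangle$ and $\langle\hat w,v\rangle$.

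Let $u^+$ be the restriction of $u$ to the coordinates that are not large and have $q_k\ge K^{-2}$. Put $r=\|u^+\|$. Let $v_0$ be the component of $v$ in the span of the columns of $O$ with $q_k=0$. From (5) and the properties of $g_0$,

$$3\langle\hat w,v_0\rangle\le15r+12/T+o(1).$$

The coordinates with $0<q_k<K^{-2}$ form a fraction tending to $K^{-2}/3$, so they contribute at most $1/K$ to $\langle\hat w,v\rangle$. Hence

$$\langle\hat w,v\rangle\le6r+\frac4T+\frac1K+o(1)\le6r+\frac1{20}.\tag{6}$$

For a fresh sample, $\|A\hat w\|\ge\|Xu^+\|-3\delta$, because $X$ is diagonal. The variable $\|Xu^+\|^2$ has mean at least $\alpha^2r^2$, and its variance is at most $\sum_k(u_k^+)^4\le p^{-1/2}$. The inequality $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ then gives $\mathbb E_X\|Xu^+\|\ge\alpha r-p^{-1/8}$. Combining this with (6),

$$2F(\hat w)\ge\alpha r-3\delta-\frac\alpha6\Big(6r+\frac1{20}\Big)-o(1)\ge-3\delta-\frac\alpha{60}.$$

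On the other hand, $XO^\top v_0=0$ for every sample, and $\|v_0\|\to1/\sqrt3>1/2$. Therefore

$$2F\big(v_0/\|v_0\|\big)\le3\delta-\frac\alpha{12}.$$

The excess loss is thus at least $\frac12(\alpha/15-6\delta)=\alpha/60$ with probability tending to one. It is always nonnegative, so its expectation exceeds $\alpha/100$ for all large $p$. For each such $p$, some fixed choice of $O$ and $(q_k)$ has risk at least $\alpha/100$. Substituting the value of $K$ finishes the proof. ∎

### A.3. Proof of Theorem 3.2

Add to each loss the distance to the unit ball, and divide by two. The new losses satisfy Assumption 1, and projection onto the ball does not increase them. At the cost of a factor of two, we may therefore work on all of $\mathbb R^p$ and project at the end.

We analyze exact local minimizations. The subgradient method approximates each of them to any fixed accuracy with a number of calls independent of $p$. The exact algorithm is a finite composition of maps whose Lipschitz constants do not depend on $p$. The effect of these approximations can thus be made smaller than $1/\sqrt N$.

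Define

$$V(\bar w,\mu)=\min_u\Big[F(u)+\frac\mu2\|u-\bar w\|^2\Big].$$

**Lemma A.4.** *If $\bar w$ is fixed, Algorithm 1 satisfies*

$$\mathbb E\,V(\bar w^+,\Gamma\mu)\le V(\bar w,\mu)+\frac4{\mu M}.$$

*Proof.* For $\mathbf w=(w_a)_a$, put

$$\|\mathbf w\|_\pi^2=\sum_a\pi_a\|w_a\|^2,\qquad\|\mathbf w\|_*^2=\|\mathbf w\|_\pi^2+\frac H{\mathrm{Vol}}\sum_{\{a,b\}}\omega_{ab}\|w_a-w_b\|^2.$$

By the variational characterization of effective resistance, the last term is at least $\|w_a-w_b\|^2$ for every pair of vertices. Comparing $a$ with a vertex $b$ of smallest $\|w_b\|$ gives the first inequality below. The others follow directly from the definitions:

$$\|w_a\|^2\le2\|\mathbf w\|_*^2,\qquad\|\mathbf w\|_\pi^2\le\|\mathbf w\|_*^2\le3H\|\mathbf w\|_\pi^2.\tag{7}$$

Let $\bar{\mathbf w}$ equal $\bar w$ at every vertex, and let $\mathbf w^\star$ minimize

$$\Psi(\mathbf w)=\frac1M\sum_{i\in I}f(w_{s_i};z_i)+\frac\mu2\|\mathbf w-\bar{\mathbf w}\|_*^2.$$

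In the norm $\|\cdot\|_*$, the function $\Psi$ is $\mu$-strongly convex, and each loss is $\sqrt2$-Lipschitz by (7). Replacing one sample therefore moves $\mathbf w^\star$ by at most $2\sqrt2/(\mu M)$, and changes any loss by at most $4/(\mu M)$. Exchanging $z_i$ with an independent copy gives

$$\mathbb EF(w^\star_{s_i})\le\mathbb Ef(w^\star_{s_i};z_i)+\frac4{\mu M}.$$

Let $\tilde w=\frac1M\sum_{i\in I}w^\star_{s_i}$. Apply Jensen's inequality, and compare $\Psi(\mathbf w^\star)$ with the value of $\Psi$ at each constant assignment. This yields

$$\mathbb E\Big[F(\tilde w)+\frac\mu2\|\mathbf w^\star-\bar{\mathbf w}\|_*^2\Big]\le V(\bar w,\mu)+\frac4{\mu M}.\tag{8}$$

Algorithm 1 is FISTA applied to $\Psi$ in the inner product of $\|\cdot\|_\pi$. By (7), the quadratic part has smoothness constant at most $L=3\mu H$. For the sum of an $L$-smooth convex function and a convex function, $t$ steps of FISTA have error at most $2L/(t+1)^2$ times the squared initial distance to the minimizer (Beck & Teboulle, 2009, Theorem 4.4). Together with strong convexity and (7), this gives

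$$\|\bar w^+-\tilde w\|^2\le2\|\mathbf w^t-\mathbf w^\star\|_*^2\le\frac{24H}{t^2}\|\bar{\mathbf w}-\mathbf w^\star\|_*^2\le\frac1\Gamma\|\bar{\mathbf w}-\mathbf w^\star\|_*^2.$$

Use $\tilde w$ as the candidate in $V(\bar w^+,\Gamma\mu)$ and apply (8). ∎

*Proof of Theorem 3.2.* A *region of size $R$* means the sites in a square of side $R$ in case (a), and a set of sites of diameter at most $R$ in case (b). A phase on such a region takes time $O(\tau\sqrt{\Gamma H}+R)$, including the exchange that gives $\bar w^+$ to all of its sites.

*Scaffold for (a).* Cover the square by a grid of spacing $\tau=R/\lceil\sqrt J\rceil$. Attach each site as a leaf to a nearest grid vertex, and give every edge conductance one. The hop condition follows from the triangle inequality in $\ell_1$.

We have $\mathrm{Vol}=O(J)$. Effective resistances in an $m\times m$ grid are $O(\log m)$ (Chandra et al., 1989). Hence $\tau\sqrt H=O(R\sqrt{\log2J})$.

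*Scaffold for (b).* Choose $m\ge1$ so that distinct sites are more than $2^{-m}R$ apart. For $0\le\ell\le m$, choose a net of at most $C_02^{\ell D}$ sites such that every site in the region is within $2^{-\ell}R$ of the net. Take one point at level $0$. Level $m$ consists of all the sites, and the points at lower levels are treated as auxiliary copies.

Join each point of level $\ell\ge1$ to a nearest point of level $\ell-1$ by a path of $2^{m-\ell}$ edges, each of conductance $2^{-\ell D/2}$. This tree is a scaffold with tick $\tau=2^{1-m}R$. Its volume and its largest resistance are both

$$O\Big(2^m\sum_{\ell\ge1}2^{-\ell(1-D/2)}\Big)=O(2^m),$$

because $D<2$. Hence $\tau\sqrt H=O(R)$.

*Phases.* Every region splits into at most $b$ regions of half its size. Here $b=4$ in case (a), and $b=\max\{2,\lceil C_02^D\rceil\}$ in case (b). Keep $b^r$ samples, where $N/b<b^r\le N$.

At phase $k=0,\dots,r-1$, we have $b^{r-k}$ unused samples in a region of size $2^{-k}\Delta$. By the pigeonhole principle, one subregion contains at least $b^{r-k-1}$ of them. Reserve exactly that many for later phases. Run Algorithm 1 on the others, which number at least $b^{r-k}/2$, with

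$$\Gamma=2b,\qquad\mu_k=(2b)^k\,b^{-r/2}.$$

Start from $\bar w_0=0$, and use each output as the next center. The samples used in a phase are independent of its center, so Lemma A.4 gives

$$\mathbb EV(\bar w_r,\mu_r)\le V(0,\mu_0)+\sum_{k\ge0}\frac{8\cdot2^{-k}}{b^{r/2}}\le\min_{\|w\|\le1}F(w)+\frac{16.5}{b^{r/2}}.$$

Since $F$ is $1$-Lipschitz, $F(\bar w_r)\le V(\bar w_r,\mu_r)+1/(2\mu_r)$. Also $\mu_r\ge b^{r/2}$. The risk is therefore at most $17\sqrt{b/N}$.

The sizes of the regions sum to at most $2\Delta$, and sending the result to $o$ takes a further $O(\Delta)$. The scaffold estimates now give both time bounds. ∎
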